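\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}

\title{Why Does Norm-Adaptive MMD Reject More Often?\\
A Short Proof for Kernel Distribution Closeness Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why should rescaling the \emph{maximum mean discrepancy} (MMD) make a closeness test more powerful? The main theorem of \citet{Zhou2026} compares MMD with its \emph{norm-adaptive} version (NAMMD) under a norm condition. It states that an MMD rejection implies a NAMMD rejection with high probability, and that NAMMD alone rejects with probability at least $1/65$ on a window of sample sizes. The original proof goes through the limit law of a ratio of $U$-statistics and two Gaussian power approximations. We give a short finite-sample proof. The first claim follows from one identity between the thresholds and McDiarmid's inequality. The second follows from Cantelli's inequality, with explicit constants and no limit theorem. The original statement leaves the window unspecified, and ours differs from the one computed in the original proof. A change is necessary: on that window, the probability in question can be exactly zero.
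\end{abstract}

\section{Introduction}

Data met in deployment rarely follow the training distribution exactly, so the useful question is often whether the shift exceeds a tolerance. \emph{Distribution closeness testing} (DCT) turns this question into a hypothesis test. Much of its theory concerns discrete distributions \citep{Batu2000}. To handle complex data, \citet{Zhou2026} measure closeness by MMD \citep{Gretton2012} and by a new rescaling of it, NAMMD. Their main result, Theorem~9, compares the two tests when the tolerance is set by a reference pair of distributions.

\textbf{Limitations of the Existing Proof.} The only earlier proof we know is the original one. It derives a limit law for the NAMMD estimator by the delta method and Slutsky's theorem, and identifies the variance under an additional condition stated in a footnote. It then replaces both powers by Gaussian approximations and bounds a Gaussian integral. The approximation errors are not controlled at the finite sample sizes to which the claim refers.

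\textbf{A Proof Without the Law of the Ratio.} We use two observations. First, after clearing a denominator, the NAMMD threshold is exactly $1-\Delta$ times the MMD threshold, where $\Delta$ is the parameter in the theorem. Second, as the sample size grows, \emph{the population NAMMD crosses its threshold before the population MMD does}. Between the two crossings, MMD rejects only if one centered $U$-statistic deviates upward, and NAMMD fails to reject only if another deviates downward. Crude variance bounds control both events.

Theorem~\ref{thm:main} proves both claims in this way, for the actual probabilities and without the additional variance condition. The same argument gives a second window with smaller margins, and it recovers the asymptotic power formula of the original proof (Proposition~\ref{prop:gauss}).

\section{Preliminaries}

\textbf{Distribution Closeness Testing.} For a discrepancy $d$ and a tolerance $\epsilon>0$, DCT tests $d(\bP,\bQ)\le\epsilon$ against $d(\bP,\bQ)>\epsilon$.

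\textbf{MMD and NAMMD.} Let $\kappa$ be a measurable positive-definite kernel with $0\le\kappa\le K$. Write $\mu_\bP=E_{x\sim\bP}[\kappa(\cdot,x)]$, and let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space. The squared MMD, the normalizer and the NAMMD of a pair $(\bP,\bQ)$ are
\[
M=\|\mu_\bP-\mu_\bQ\|^2\in[0,2K],\qquad
D=4K-\|\mu_\bP\|^2-\|\mu_\bQ\|^2\in[2K,4K],\qquad
N=M/D\in[0,1].
\]

\textbf{Estimators.} Take independent samples $X=\{x_i\}_{i=1}^m\sim\bP^m$ and $Y=\{y_i\}_{i=1}^m\sim\bQ^m$ with $m\ge2$, and set
\begin{align*}
H_{i,j}&=\kappa(x_i,x_j)+\kappa(y_i,y_j)-\kappa(x_i,y_j)-\kappa(y_i,x_j)\in[-2K,2K],\\
G_{i,j}&=4K-\kappa(x_i,x_j)-\kappa(y_i,y_j)\in[2K,4K].
\end{align*}
Let $\widehat M$ and $\widehat D$ be the averages of $H_{i,j}$ and $G_{i,j}$ over $i\ne j$, and let $\widehat N=\widehat M/\widehat D$. Both averages are $U$-statistics in the i.i.d.\ pairs $w_i=(x_i,y_i)$, with means $M$ and $D$.

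\section{NAMMD-based DCT with a Reference Pair}

We use the setting of \citet[Definition~8]{Zhou2026} and the thresholds of their Appendix~C.6.1.

\begin{definition}
Let $(\bP_1,\bQ_1)$ be a reference pair, and draw $X,Y$ from a test pair $(\bP_2,\bQ_2)$. Write $M_i,D_i,N_i$ for the quantities of pair $i$. Put $\sigma^2=4E[H_{1,2}H_{1,3}]-4(E[H_{1,2}])^2$ and $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The \emph{MMD test} rejects when $\sqrt m\,\widehat M>\tau^M$, and the \emph{NAMMD test} rejects when $\sqrt m\,\widehat N>\tau^N$, where
\[
\tau^M=\sqrt m\,M_1+\sigma z,\qquad \tau^N=\sqrt m\,N_1+\sigma z/D_2 .
\]
Their rejection probabilities are $p_M$ and $p_N$. The probability that NAMMD alone rejects is
\[
\varsigma=\Pr\big(\sqrt m\,\widehat M\le\tau^M\ \text{ and }\ \sqrt m\,\widehat N>\tau^N\big)\ \ge\ p_N-p_M .
\]
\end{definition}

Throughout, $M_1>0$, $\sigma>0$ and $0<\alpha\le1/2$.\footnote{The first two conventions are in Definition~3 and Lemma~12 of \citet{Zhou2026}. The third is implicit in their assertion that $\Delta\in(0,1/2)$, since otherwise the denominator of $\Delta$ can be negative. Our proof of the probability bound in Theorem~\ref{thm:main}(i) works for any $\alpha$ and any $\sigma\ge0$ such that $\Delta\in(0,1)$. Our $\sigma$ is their $\sigma_M$, printed as $\sigma'_M$ in their statement of $\Delta$.}

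\section{Theoretical Analysis}

We now state the comparison and discuss its constants. Proofs are in Appendix~\ref{app:proofs}. The gaps that the two tests must detect, on a common scale, are
\[
\delta_M=M_2-M_1,\qquad \delta_N=D_2(N_2-N_1)=\delta_M+N_1(D_1-D_2).
\]

\begin{theorem}[Theorem~9 of \citealp{Zhou2026}, with constants supplied]\label{thm:main}
Suppose that $M_2>M_1$, $N_2>N_1$ and $\|\mu_{\bP_1}\|^2+\|\mu_{\bQ_1}\|^2<\|\mu_{\bP_2}\|^2+\|\mu_{\bQ_2}\|^2$, the last condition being $D_2<D_1$.
\begin{enumerate}
\item[(i)] The number $\Delta=\sqrt m\,N_1(D_1-D_2)/(\sqrt m\,M_1+\sigma z)$ lies in $(0,1/2)$, and
\[
\Pr\Big(\sqrt m\,\widehat M>\tau^M\ \Rightarrow\ \sqrt m\,\widehat N>\tau^N\Big)
\ \ge\ 1-\exp\left(-\frac{m\Delta^2D_2^2}{4K^2(1-\Delta)^2}\right).
\]
\item[(ii)] We have $\varsigma\ge p_N-p_M\ge1/65$ whenever $C_1\le m\le C_2$, where
\[
C_1=\max\left\{m_0,\ \Big(\frac{\sigma z+b}{\delta_N}\Big)^2\right\},\qquad
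C_2=\Big(\frac{\max\{\sigma z-a,0\}}{\delta_M}\Big)^2,
\]
for either of the following choices:
\begin{itemize}
\item[(A)] $a=\sigma/2$, $b=30K$ and $m_0=1+8K^2/\sigma^2$;
\item[(B)] $a=\sigma/25$, $b=\sigma/1000$ and a finite $m_0$ depending only on the test pair and the kernel.
\end{itemize}
\end{enumerate}
\end{theorem}

Part~(i) has the original $\Delta$ and the original exponent. For part~(ii), the original statement asks for distribution-dependent constants $C_1,C_2$, so \emph{either choice alone proves the theorem}. Choice~(A) needs no limit theorem and in fact gives $1/27$. Choice~(B) uses the central limit theorem for $U$-statistics to shrink the margins $a$ and $b$.

\textbf{Size of the Windows.} Take $\alpha=0.05$ and fix the test pair. If $M_1$ increases to $M_2$ while the norm gap $D_1-D_2$ stays away from zero, then $C_1$ stays bounded and $C_2\to\infty$ under both choices (Example~\ref{ex:long}). This case of nearly equal MMD values and different norms is the one that motivates NAMMD. Apart from the cutoff $m_0$, choice~(B) gives a nonempty interval once $\delta_N/\delta_M\ge1.026$. The interval computed in the original proof requires $\delta_N/\delta_M$ to exceed about $1.021$.

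\textbf{Comparison with the Original Constants.} The window in Appendix~C.6.1 of \citet{Zhou2026} consists of the $m$ for which
\begin{equation}\label{eq:old}
0\le u\le0.7\quad\text{and}\quad v\ge0.05,\qquad\text{where}\quad
u=\frac{\sqrt m\,\delta_M}{\sigma}-z,\quad v=\frac{\sqrt m\,(\delta_N-\delta_M)}{\sigma}.
\end{equation}
No proof can keep this window under the stated hypotheses: Example~\ref{ex:zero} satisfies them and Eqn.~\eqref{eq:old}, yet has $\varsigma=0$. What the original argument establishes is an asymptotic formula, under the condition $s=\sigma$ from the footnote in its Appendix~C.1, where
\[
s^2=4\Var\big(E[H_{1,2}-N_2G_{1,2}\mid w_1]\big).
\]
That formula also follows from our proof, although Theorem~\ref{thm:main} does not use it.

\begin{proposition}\label{prop:gauss}
If $s=\sigma$, then $p_N-p_M=\Phi(u+v)-\Phi(u)+o(1)$ as $m\to\infty$, uniformly over reference pairs. Hence $\varsigma\ge\Phi(0.75)-\Phi(0.7)-o(1)$ on the window~\eqref{eq:old}. If $0.05$ is replaced there by $0.051$, then $\varsigma\ge1/65$ for all $m$ in the window beyond a cutoff depending only on the test pair and the kernel.
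\end{proposition}

The value $0.051$ repairs a numerical slip: $\Phi(0.75)-\Phi(0.7)=0.01533\ldots$, whereas $1/65=0.01538\ldots$.

\section{Conclusion}

The comparison between the two tests comes from the position of their thresholds. The norm condition lowers the rescaled NAMMD threshold by the factor $1-\Delta$, so the population value crosses it at a smaller sample size. One-sided tail bounds turn this into both claims of the theorem, and the distribution of the ratio $\widehat N$ is never needed.

\appendix

\section{Relevant Works}

The closest work is \citet{Zhou2026}. The theorem is theirs, as are the event $\widehat D\le D_2/(1-\Delta)$ in part~(i) and the idea of studying $\varsigma$ through $p_N-p_M$. Our part~(i) reaches their event through a single identity. Our part~(ii) replaces their argument by working between the two threshold crossings.

The techniques are classical. Replacing a ratio by ``numerator minus true ratio times denominator'' is the device of \citet{Fieller1954}. Bounded differences were applied to MMD by \citet{Gretton2012}, and bounding the power of a $U$-statistic test through two moments is standard \citep[e.g.,][]{Kim2022}.

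Related MMD tests address relative similarity \citep{Bounliphone2016} and equivalence within a margin \citep{Liu2026}. \citet{Wei2026} show that the MMD estimator can be degenerate even when the MMD is positive, which is why we list $\sigma>0$ as a separate convention.

\section{Detailed Proofs of Theoretical Results}\label{app:proofs}

We use three textbook facts and no result of \citet{Zhou2026}.

\begin{itemize}
\item \textbf{McDiarmid's inequality} \citep{McDiarmid1989}. If a function $f$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $\Pr(f-Ef\ge t)\le\exp(-2t^2/(nc^2))$ for $t>0$.

\item \textbf{Cantelli's inequality} \citep[Chapter~2]{BLM2013}. If $EZ=0$ and $\Var Z\le V$, then $\Pr(Z\ge t)\le V/(V+t^2)$ for $t>0$.

\item \textbf{$U$-statistics} (\citealp{Hoeffding1948}; \citealp[Chapter~12]{Vaart1998}). Let $U$ be the average of $h(w_i,w_j)$ over $i\ne j$, with $h$ bounded and symmetric and $w_1,\dots,w_m$ i.i.d. Put $\zeta_1=\Var(E[h(w_1,w_2)\mid w_1])$ and $\zeta_2=\Var h(w_1,w_2)$. Then $2\zeta_1\le\zeta_2$ and
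\begin{equation}\label{eq:var}
m\Var U=\frac{4(m-2)\zeta_1+2\zeta_2}{m-1}\le\min\Big\{4\zeta_1+\frac{2\zeta_2}{m-1},\ 2\zeta_2\Big\}.
\end{equation}
Moreover, $\sqrt m(U-EU)$ converges in distribution to $\mathcal N(0,4\zeta_1)$, read as a point mass if $\zeta_1=0$. For $h=H$ we have $4\zeta_1=\sigma^2$.
\end{itemize}

\subsection{Detailed Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Part (i).} We have $D_2\ge2K$, and $M_1>0$ forces $D_1<4K$. Since $\tau^M\ge\sqrt m\,M_1>0$, it follows that $0<\Delta\le1-D_2/D_1<1/2$. As $N_1D_1=M_1$, the thresholds satisfy
\[
D_2\tau^N=\tau^M-\sqrt m\,N_1(D_1-D_2)=(1-\Delta)\tau^M .
\]
So if $\widehat D\le D_2/(1-\Delta)$, then $\sqrt m\,\widehat M>\tau^M$ implies $\sqrt m\,\widehat N>\tau^M/\widehat D\ge\tau^N$. Changing one of the $2m$ sample points changes $\widehat D$ by at most $2K/m$, so McDiarmid's inequality gives $\Pr(\widehat D-D_2\ge t)\le\exp(-mt^2/(4K^2))$. Take $t=\Delta D_2/(1-\Delta)$.

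\medskip
\textbf{Part (ii).} Consider the two centered, rescaled $U$-statistics
\[
T=\sqrt m\,(\widehat M-M_2),\qquad
W=\sqrt m\,(\widehat M-N_2\widehat D)=\sqrt m\,\widehat D\,(\widehat N-N_2).
\]
Expressing the two non-rejection events through $T$ and $W$ gives
\begin{equation}\label{eq:exact}
p_N-p_M=\Pr\big(T\le\sigma z-\sqrt m\,\delta_M\big)-\Pr\big(W\le(\sigma z-\sqrt m\,\delta_N)\,\widehat D/D_2\big).
\end{equation}
For $C_1\le m\le C_2$ we have $\sigma z-\sqrt m\,\delta_M\ge a$ and $\sigma z-\sqrt m\,\delta_N\le-b$. Since $\widehat D/D_2\ge1/2$,
\begin{equation}\label{eq:key}
p_N-p_M\ \ge\ \Pr(T\le a)-\Pr(W\le-b/2).
\end{equation}

\emph{Choice (A).} The kernels $H$ and $H-N_2G$ take values in intervals of lengths $4K$ and at most $6K$, so their variances are at most $4K^2$ and $9K^2$. For $m\ge m_0$, Eqn.~\eqref{eq:var} gives $\Var T\le\sigma^2+8K^2/(m-1)\le2\sigma^2$ and $\Var W\le18K^2$. By Cantelli's inequality for $T$ and $-W$, the right side of Eqn.~\eqref{eq:key} is at least
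\[
1-\frac{2}{2+1/4}-\frac{18}{18+15^2}=\frac19-\frac2{27}=\frac1{27}>\frac1{65}.
\]

\emph{Choice (B).} As $m\to\infty$, $\Pr(T\le a)\to\Phi(1/25)$. The limit of $W$ is a centered, possibly degenerate Gaussian, so $\Pr(W\le-b/2)$ has a limit of at most $1/2$, whatever the variance. Since $\Phi(1/25)-1/2>0.0159>1/65$, the right side of Eqn.~\eqref{eq:key} exceeds $1/65$ from some $m_0$ onward. That side involves neither the reference pair nor $\alpha$, so neither does $m_0$.
\end{proof}

\subsection{Detailed Proof of Proposition~\ref{prop:gauss}}

\begin{proof}
Eqn.~\eqref{eq:exact} reads
\[
p_N-p_M=\Pr(T\le-u\sigma)-\Pr\big(WD_2/\widehat D\le-(u+v)\sigma\big).
\]
Since $s=\sigma$ and $\widehat D\to D_2$ in probability, both $T$ and $WD_2/\widehat D$ converge in distribution to $\mathcal N(0,\sigma^2)$. Their laws do not involve the reference pair, and their distribution functions converge uniformly because the limit is continuous. This proves the formula. For $u,v\ge0$, the difference $\Phi(u+v)-\Phi(u)$ is nonincreasing in $u$ and increasing in $v$. The two bounds follow, using $\Phi(0.751)-\Phi(0.7)>0.0156>1/65$.
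\end{proof}

\subsection{Detailed Explanation of the Constants in Theorem~\ref{thm:main}}

Both examples use $\alpha=0.05$ and the shift-invariant, positive-definite kernel $\kappa(x,x')=\max\{1-|x-x'|,0\}$ on $\mathbb R$. It has $K=1$ and equals the indicator of $x=x'$ on the integers. We write distributions on $\{0,1,2\}$ as probability vectors and take $\bQ_1=\bQ_2=(0,0,1)$.

\begin{example}[The windows can be arbitrarily long]\label{ex:long}
Let $\bP_2=(0.75,0.2,0.05)$, so that $M_2=1.505$ and $D_2=2.395$. Here $\sigma>0$, because $E[H_{1,2}\mid w_1]$ differs between $x_1=0$ and $x_1=1$. Let $\bP_1=(p,1-p,0)$ with $0.5\le p<0.55$. Then
\[
M_1=1+p^2+(1-p)^2\in[1.5,1.505),\qquad D_1=4-M_1>2.495,\qquad N_1\ge0.6 .
\]
All hypotheses hold, and $\delta_N\ge0.06$. As $p\uparrow0.55$ we have $\delta_M\to0$. Thus $C_1$ stays bounded and $C_2\to\infty$ under both choices.
\end{example}

\begin{example}[The original window cannot be kept]\label{ex:zero}
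Let $\bP_1=(0.75,0.2,0.05)$, $\bP_2=(0.75,0.25,0)$ and $m=64$. Then
\[
M_1=1.505,\quad D_1=2.395,\quad M_2=1.625,\quad D_2=2.375,\quad \sigma^2=3/16,
\]
so all hypotheses hold. Also $u=0.572\ldots$ and $v=0.232\ldots$, so Eqn.~\eqref{eq:old} holds. The thresholds are $\tau^M/8=1.5940\ldots$ and $\tau^N/8=0.6658\ldots$. All cross terms $\kappa(x_i,y_j)$ vanish, so $\widehat D=4-\widehat M$. Whenever the MMD test does not reject,
\[
\widehat N=\frac{\widehat M}{4-\widehat M}<\frac{1.595}{2.405}<0.664<\tau^N/8,
\]
and the NAMMD test does not reject either. Hence $\varsigma=0$. Here $s=(1+N_2)\sigma$, so the additional variance condition of the original proof fails.
\end{example}

\section{Limitation Statement}

Like the original window, ours are empty for some distribution pairs. They are also empty when $z\le a/\sigma$, which for choice~(B) means $\alpha$ above about $0.484$. The constants of choice~(A) are conservative, and the cutoff of choice~(B) is not explicit. As in the original theorem, the thresholds use the population values $\sigma$ and $D_2$. We compare rejection probabilities at these thresholds and make no claim about type-I error.

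\end{document}
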